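\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathrm T}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Refined Shifts Can Fail: The Restart Length Needed for Global
Convergence of Implicitly Restarted Refined Joint Bidiagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, in exact arithmetic, how many refined shifts the implicitly
restarted refined joint bidiagonalization algorithm needs in order to converge
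globally to the largest generalized singular value decomposition (GSVD)
components of a matrix pair. Suppose that each restart keeps $l$ vectors and
applies $p$ shifts, and that the wanted squared cosines are separated by at
least $g$ from one another, from the unwanted ones and from $1$. If
$p\ge70\,l\,g^{-1/2}\ln(1/g)$, then, barring breakdown, the algorithm converges
from every nondeficient starting vector, provided that no shift hits a wanted
value exactly; the largest value is never hit. For fixed $l$ this order in $g$
is sharp. For small $g$ and $3\le p\le\frac1{70}g^{-1/2}\ln(1/g)$, there are
pairs and nondeficient starting vectors for which all residuals tend to zero
and a wanted component, which may be the largest, is never found, however many
extra vectors are kept. When no extra vectors are kept, convergence to a wrong
component occurs on an open set of inputs for all $l,p\ge1$. Exact shifts
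succeed on all these examples. Finally, we give an inexpensive safeguard that
removes the restriction on $p$ and rejects the refined shifts only finitely
often.
\end{abstract}

\section{Introduction}\label{sec:1}

Let $A$ and $L$ be real matrices with $n$ columns and no common nonzero null
vector. A nontrivial GSVD component \cite{PS} of $\{A,L\}$ consists of positive
numbers $c_i,s_i$ with $c_i^2+s_i^2=1$, unit vectors $p_i^A,p_i^L$, and a
vector $x_i$ such that
\[
Ax_i=c_ip_i^A,\qquad Lx_i=s_ip_i^L,\qquad s_iA^\T p_i^A=c_iL^\T p_i^L .
\]
We consider the computation of the components with the $l_0$ largest distinct
generalized singular values $c_i/s_i$. The joint bidiagonalization (JBD) method
\cite{KHE,Zha} is a Krylov subspace method for this task. Fang and Jia have
combined it with the implicit restarting of Sorensen \cite{Sor}, first with
exact shifts, i.e., the unwanted Ritz values \cite{FJ1}, and then with refined
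Ritz vectors and refined shifts \cite{FJ2}. The latter algorithm is called
IRRJBD.

Refined Ritz vectors and refined shifts are due to Jia \cite{Jia97,Jia99}, and
Jia and Niu \cite{JN03,JN10} have developed them for the SVD. The case for
refined shifts is that more accurate wanted vectors should yield more accurate
unwanted values, and hence better restarted subspaces. Experiments often show
fewer restarts. However, the convergence theorems for refined vectors
\cite{FJ2,JS} assume that the deviation of the wanted vector from the subspace
tends to zero. They do not show that restarting with refined shifts brings this
about. For exact shifts, global convergence on symmetric problems is known from
Sorensen \cite{Sor} and Aishima \cite{Ais}, while Embree \cite{Emb} has found
failures on nonsymmetric ones. For refined shifts we know of neither a global
convergence theorem nor a proof of convergence to a wrong limit on a symmetric
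problem.

This paper makes three contributions. Let $l\ge l_0$ be the number of retained
vectors, $p$ the number of shifts, and $g$ the gap defined in \eqref{gap}.
\emph{First}, we prove that, barring breakdown, IRRJBD converges globally if
\[
p\ge70\,l\,g^{-1/2}\ln(1/g).
\]
We need only that the starting vector contains the wanted components and that
no shift annihilates one of them exactly. The deviations eventually decrease by
the factor $\exp(-p\sqrt g/2)$ per restart. Up to the constant in the exponent,
this is the Chebyshev rate of the unrestarted method.

\emph{Second}, we show that IRRJBD can fail below this threshold. For fixed $l$
and small $g$, it can miss a wanted component for every $p$ with
$3\le p\le\frac1{70}g^{-1/2}\ln(1/g)$, although all its residuals tend to zero.
The missed component can be the largest one, for any $l$, so the usual choice
$l=l_0+3$ is no guarantee. Thus the number of shifts needed for global
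convergence has exact order $g^{-1/2}\ln(1/g)$ for refined shifts, whereas one
exact shift suffices. For $l=l_0$ and any $p\ge1$ we also obtain failure on an
open set of inputs, the smallest example having $n=3$. These constructions use
the two-cycles of Forsythe \cite{For} (see \cite{CST} for their present theory)
and an inverse construction of Ritz values in the spirit of Scott \cite{Sco}.

\emph{Third}, we add a test on the small projected matrices that falls back on
exact shifts when necessary. It makes the algorithm globally convergent for
every $p\ge1$, and from some restart on it always accepts the refined shifts. A
different scheme, which switches between Ritz vectors and iteratively refined
vectors, has been proposed by Baglama, Bella and Picucci \cite{BBP}.

Section~\ref{sec:2} reviews IRRJBD, and Section~\ref{sec:3} derives the
structure of the refined shifts. Section~\ref{sec:4} proves global convergence,
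and Section~\ref{sec:5} constructs the failures. Section~\ref{sec:6} analyzes
the safeguard, and Section~\ref{sec:7} concludes the paper.

All results concern exact arithmetic with exact inner least squares solves. We
write $\|\cdot\|$ for the 2-norm, $e_j$ for a coordinate vector, $w(j)$ for an
entry of a vector $w$, and $H-t$ for $H-tI$. A superscript $+$ marks a quantity
after one restart.

\section{A review of the IRRJBD algorithm}\label{sec:2}

Let $\binom AL=\binom{Q_A}{Q_L}R$ be a thin QR factorization, and put
$H=Q_A^\T Q_A$. Then $0\preceq H\preceq I$, and $z_i=Rx_i$ is a unit
eigenvector of $H$ with eigenvalue $c_i^2$. The GSVD component depends
continuously on this eigenpair, so it suffices to study $H$. Let
$\lambda_1>\lambda_2>\cdots$ be the distinct eigenvalues of $H$. We say that
the pair has \emph{gap at least $g>0$} if
\begin{equation}\label{gap}
1-\lambda_1\ge g,\qquad \lambda_i-\lambda_{i+1}\ge g\quad(1\le i\le l_0).
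\end{equation}
This excludes infinite generalized singular values and implies $g\le1/2$.
Results for the smallest components follow on replacing $H$ by $I-H$.

Given a starting vector $u_1$, the first cycle starts from
$v=Q_A^\T u_1/\|Q_A^\T u_1\|$. All later vectors lie in the smallest invariant
subspace containing this $v$, to which we restrict $H$. For a multiple
eigenvalue, $z_i$ is therefore the normalized projection of $v$ onto the
eigenspace.

Let $k=l+p$, where $l$ includes the parameter \emph{adjust} of \cite{FJ2}. A
cycle implicitly builds an orthonormal basis $V_k=(v_1,\dots,v_k)$ of
$\K_k(v)=\spn(v,\dots,H^{k-1}v)$, together with bidiagonal matrices $B_k$ and
$\bar B_k$ such that
\[
V_k^\T HV_k=B_k^\T B_k=I-\bar B_k^\T\bar B_k .
\]
There is \emph{no breakdown} if $\dim\K_{k+1}(v)=k+1$. In this case the Ritz
values satisfy $1>\theta_1>\dots>\theta_k>0$ and $\theta_j<\lambda_j$, and the
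unit Ritz vectors $y_j$ can be signed so that
\begin{equation}\label{ritz}
(H-\theta_j)y_j=r_jv_{k+1},\qquad r_j>0,\qquad\|r\|\le1,
\end{equation}
where $r=(r_1,\dots,r_k)^\T$. We call the pairs $(\theta_j,r_j)$ the \emph{Ritz
data}. Put $\Theta=\diag(\theta_j)$ and $\chi(t)=\prod_j(t-\theta_j)$. Then
\begin{equation}\label{poly}
v_{k+1}=\frac{\chi(H)v}{\|\chi(H)v\|},\qquad
\frac{y_j}{r_j}=\frac{\prod_{a\ne j}(H-\theta_a)v}{\|\chi(H)v\|}.
\end{equation}

From now on, vectors in $\mathbb R^k$ are coordinates in the basis
$y_1,\dots,y_k$. For $i\le l$, the refined Ritz vector $\hat y_i$ minimizes
$\|(H-\theta_i)y\|$ over unit vectors $y\in\K_k(v)$; see
\cite[Section~4]{FJ2}. Let $\sigma_i$ be the minimum. The coordinate vector of
$\hat y_i$ is an eigenvector of
\begin{equation}\label{refined}
(\Theta-\theta_i)^2+rr^\T
\end{equation}
for its smallest eigenvalue $\sigma_i^2$. With
$\hat c_i^2=\hat y_i^\T H\hat y_i=1-\hat s_i^2$, the stopping test is
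\begin{equation}\label{stop}
\|(H-\hat c_i^2)\hat y_i\|\le\hat c_i\hat s_i\,tol,\qquad 1\le i\le l_0 .
\end{equation}

The refined shifts \cite[Section~5]{FJ2} are obtained as follows. Restrict
$B_k$ and $\bar B_k$ to the orthogonal complement of the $l$ refined vectors,
and project out the images of the refined vectors under $B_k$ and $\bar B_k$,
respectively. The squared cosines $\mu_1\ge\dots\ge\mu_p$ of the resulting
small pair are the shifts. The implicit restart keeps
$\K_l(v^+)\subset\K_k(v)$, where
\begin{equation}\label{restart}
v^+=\frac{\psi(H)v}{\|\psi(H)v\|},\qquad\psi(t)=\prod_{j=1}^p(t-\mu_j).
\end{equation}
With exact shifts, $\mu_j=\theta_{l+j}$ and $\K_l(v^+)=\spn(y_1,\dots,y_l)$.

\section{Structure of the refined Ritz vectors and the refined shifts}
\label{sec:3}

Two refined vectors can approximate the same eigenvector, a fact that is used
in \cite{JL} to detect spurious Ritz values. The next lemma shows that, in our
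setting, their span remains under control when this happens.

\begin{lemma}\label{lem:M}
Let $q_i(t)=(t-\theta_i)^2-\sigma_i^2$. Then $0<\sigma_i\le r_i$,
$\sigma_i<\min_{j\ne i}|\theta_j-\theta_i|$, and the coordinate vector of
$\hat y_i$ is proportional to $\hat w_i=q_i(\Theta)^{-1}r$. Define
\[
M=\binom{M_1}{M_2}=\Bigl(\frac{r_j^2}{q_i(\theta_j)}\Bigr)_{j\le k,\ i\le l}
=\diag(r)\,(\hat w_1,\dots,\hat w_l),\qquad M_1\in\mathbb R^{l\times l}.
\]
Every column of $M$ sums to $-1$. The matrix $M_1$ is nonsingular, $-M_1^{-1}$
is entrywise nonnegative, and $\|M_1^{-1}\|_1\le1$. In particular, the refined
vectors are linearly independent.
\end{lemma}

\begin{proof}
The secular function of \eqref{refined} is
\begin{equation}\label{secular}
1+\sum_j\frac{r_j^2}{(\theta_j-\theta_i)^2-\sigma^2}.
\end{equation}
It increases from $-\infty$ to $+\infty$ on
$0<\sigma<\min_{j\ne i}|\theta_j-\theta_i|$, and its zero there is $\sigma_i$.
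This gives $\hat w_i$ and the column sums. Testing with $y_i$ gives
$\sigma_i\le r_i$. The off-diagonal entries of $M$ are positive. Hence $-M_1$
has negative off-diagonal entries and column sums at least $1$. It is thus a
column diagonally dominant M-matrix, and $\|M_1\gamma\|_1\ge\|\gamma\|_1$ for
all $\gamma$.
\end{proof}

Because of the projections on the left, the refined shifts involve a weight.
Put
\[
\omega(t)=t(1-t),\qquad\W=\omega(\Theta)^{1/2}\spn(\hat w_1,\dots,\hat w_l).
\]

\begin{lemma}\label{lem:shift}
The refined shifts are the eigenvalues of the compression of $\Theta$ to
$\W^\perp$. Consequently $\theta_{j+l}\le\mu_j\le\theta_j$, and for every
orthonormal basis $X$ of $\W$,
\begin{equation}\label{det}
\frac{\psi(t)}{\chi(t)}=\det\bigl(X^\T(t-\Theta)^{-1}X\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $W_\perp$ be an orthonormal basis of $\spn(\hat w_1,\dots,\hat w_l)^\perp$.
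The Gram matrices of the two members of the small pair are Schur complements of
$\Theta$ and $I-\Theta$. They equal $E_A^{-1}$ and $E_L^{-1}$, where
$E_A=W_\perp^\T\Theta^{-1}W_\perp$ and $E_L=W_\perp^\T(I-\Theta)^{-1}W_\perp$.
The shifts are the zeros of $\det((1-\mu)E_A^{-1}-\mu E_L^{-1})$, and hence of
\[
\det\bigl((1-\mu)E_L-\mu E_A\bigr)
=\det\bigl(W_\perp^\T\omega(\Theta)^{-1}(\Theta-\mu)W_\perp\bigr).
\]
The range of $\omega(\Theta)^{-1/2}W_\perp$ is $\W^\perp$, which proves the
first assertion. The others are Cauchy's interlacing theorem and Jacobi's
identity for complementary minors.
\end{proof}

Part (b) of the next lemma is the main estimate. It requires no separation
among the Ritz values, and its constant does not depend on $p$.

\begin{lemma}\label{lem:est}
Suppose that $\theta_1\le1-g$, and put $\rho=(r_1^2+\dots+r_l^2)^{1/2}$.
\begin{enumerate}
\item[(a)] If $i\le l$ and $|\theta_j-\theta_i|\ge g/2$ for all $j\ne i$, then
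every unit vector $f\in\W^\perp$ satisfies $|f(i)|\le4g^{-3/2}r_i$.
\item[(b)] If $\theta_{l+1}<\xi\le\theta_l-\sigma_l$, then
\[
\Bigl|\frac{\psi(\theta_j)}{\chi'(\theta_j)}\Bigr|
\le\Bigl(\frac8g\Bigr)^l\frac{\rho^2r_j^2}{(\xi-\theta_j)^{4l}},\qquad j>l .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the elementary bounds
\begin{equation}\label{weight}
\omega(\theta_j)/\omega(\theta_i)\le1/g\quad(j>i),\qquad
\omega(\theta_j)/\omega(\theta_i)\le1/\theta_i\quad(j<i).
\end{equation}

(a) We may assume $r_i\le g/4$, since otherwise the bound exceeds $1$. Let
$w=\hat w_i/\|\hat w_i\|$. As $\|(\Theta-\theta_i)w\|\le\sigma_i\le r_i$, the
entries of $w$ other than $w(i)$ have norm at most $2r_i/g$, and
$|w(i)|\ge\sqrt3/2$. Also $\theta_i>\theta_i-\theta_{i+1}\ge g/2$. The relation
$f\perp\omega(\Theta)^{1/2}w$ and \eqref{weight} now give
$|f(i)|\le(2/g)^{1/2}(2r_i/g)(2/\sqrt3)\le4g^{-3/2}r_i$.

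(b) Write $\delta_a=\xi-\theta_a\in(0,1)$ for $a>l$. By Lemma~\ref{lem:M}, all
zeros of $q_1,\dots,q_l$ are at least $\xi$. Let
$w=\omega(\Theta)^{1/2}\sum_i\gamma_i\hat w_i$ be a unit vector of $\W$, and
put $F=\sum_i\gamma_i/q_i$. Then $w(a)=\omega(\theta_a)^{1/2}r_aF(\theta_a)$,
and the $i$th entry of $M_1\gamma$ is $r_iw(i)\omega(\theta_i)^{-1/2}$.
Lemma~\ref{lem:M} and \eqref{weight} yield
\begin{equation}\label{coef}
\omega(\theta_a)^{1/2}\|\gamma\|_1\le g^{-1/2}\rho,\qquad
|w(a)|\le g^{-1/2}\rho\,r_a\delta_a^{-2}\qquad(a>l).
\end{equation}

Fix $j>l$ and suppose in addition that $w(j)=0$, so that $F(\theta_j)=0$. If
$a\ne j$ and $|\theta_a-\theta_j|<\delta_j/2$, then $a>l$ and
$\delta_a>\delta_j/2$. The product rule for divided differences gives
\[
\bigl|(1/q_i)[\theta_j,\theta_a]\bigr|
\le\delta_j^{-2}\delta_a^{-1}+\delta_j^{-1}\delta_a^{-2}\le6\delta_j^{-3}.
\]
Hence $|w(a)|/|\theta_a-\theta_j|\le6g^{-1/2}r_a\delta_j^{-3}$ for these $a$.
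For the remaining $a$ we have $1/|\theta_a-\theta_j|\le2/\delta_j$. With
$\dagger$ denoting the pseudoinverse, we obtain
\begin{equation}\label{pinv}
\|(\theta_j-\Theta)^\dagger w\|\le8g^{-1/2}\delta_j^{-3}.
\end{equation}

Choose the basis in \eqref{det} as $X=(w_0,U)$ with the $j$th row of $U$ zero.
The residue of \eqref{det} at $\theta_j$ is
$w_0(j)^2\det(U^\T(\theta_j-\Theta)^\dagger U)$. By \eqref{coef} and
\eqref{pinv}, its modulus is at most
$g^{-1}\rho^2r_j^2\delta_j^{-4}(8g^{-1/2}\delta_j^{-3})^{l-1}$. This implies
(b).
\end{proof}

\begin{remark}
With $\omega\equiv1$, the shifts are the Ritz values on the orthogonal
complement of the refined vectors. This gives the corresponding restarted
Lanczos algorithm for a symmetric matrix. All proofs below apply to it as well.
\end{remark}

\section{Global convergence of IRRJBD}\label{sec:4}

We measure the deviation of $z_i$ from the current subspace by
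$\epsilon_i=\tan\angle(z_i,\K_k(v))$.

\begin{theorem}\label{thm:conv}
Let the pair have gap at least $g$, let $1\le l_0\le l$, and let
\[
p\ge70\,l\,g^{-1/2}\ln(1/g).
\]
Suppose that the first $v$ has nonzero components along $z_1,\dots,z_{l_0}$,
that no cycle breaks down, and that no shift equals any of
$\lambda_2,\dots,\lambda_{l_0}$. Then
\begin{equation}\label{rate}
\epsilon_i^+\le\exp(-p\sqrt g/2)\,\epsilon_i
\end{equation}
holds for $i=1$ at every restart, and for $2\le i\le l_0$ at all but finitely
many restarts. The first $l_0$ refined Ritz approximations converge to the
$l_0$ largest GSVD components.
\end{theorem}

The restart may discard the best available approximation to $z_i$. We show that
the first $5l+1$ vectors of the new Krylov sequence recover it up to a power of
$1/g$. The remaining steps then gain more than has been lost.

\begin{proof}
No shift equals $\lambda_1$, because $\mu_1\le\theta_1<\lambda_1$. Thus
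$z_i^\T v\ne0$ in every cycle for $i\le l_0$. We use induction on $i$. Suppose
that $\epsilon_a\to0$ for all $a<i$. The Courant--Fischer theorem gives
$\theta_a\to\lambda_a$ for $a<i$, and therefore $y_a\to z_a$ up to sign and
$r_a\to0$. In all sufficiently late cycles,
\begin{equation}\label{sep}
|\lambda_i-\theta_j|\ge g/2\qquad(j\ne i).
\end{equation}
Below, $o(1)$ refers to the number of restarts. For $i=1$ these terms are
absent and every estimate holds in every cycle. Put
$\Delta=\lambda_i-\theta_i>0$ and $\zeta=z_i^\T v_{k+1}$. By \eqref{poly},
$\zeta\ne0$, and we choose the sign of $z_i$ so that $\zeta>0$.

\emph{Step 1: $\lambda_i-\mu_1\ge g^{10}$.}
Write $\mu_1=f^\T\Theta f$ with a unit vector $f\in\W^\perp$.
Lemma~\ref{lem:est}(a) gives $f(a)=o(1)$ for $a<i$, so
\begin{equation}\label{mu}
\mu_1\le f(i)^2\theta_i+(1-f(i)^2)\theta_{i+1}+o(1).
\end{equation}
If $\Delta>g^3/64$, then $\lambda_i-\mu_1\ge g^3/64-o(1)$. Suppose instead that
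$\Delta\le g^3/64$. The components of $y_i$ along $z_1,\dots,z_{i-1}$ are
$o(1)$, whence
\[
r_i^2\le\|(H-\lambda_i)y_i\|^2\le y_i^\T(\lambda_i-H)y_i+o(1)=\Delta+o(1).
\]
Lemma~\ref{lem:est}(a) now applies to the index $i$ and gives
$f(i)^2\le1/4+o(1)$. Then \eqref{mu} yields $\lambda_i-\mu_1\ge3g/4-o(1)$. In
both cases, eventually $\lambda_i-\mu_1\ge g^3/128\ge g^{10}$.

\emph{Step 2: $\Delta/\zeta\le9g^{-2}\epsilon_i$.}
Write $z_i=z'+z''$ with $z'\in\K_k(v)$ and $z''\perp\K_k(v)$. Then
$\zeta\le\|z''\|$, and \eqref{ritz} gives
$z_i^\T y_j=r_j\zeta/(\lambda_i-\theta_j)$. By \eqref{sep},
$\|z'\|\le2\zeta/(g\Delta)$. If $\|z''\|^2\ge1/2$, it follows that
$\Delta/\zeta\le2\sqrt2\,\epsilon_i/g$.

Otherwise we use $v_{k+1}^\T(H-\lambda_i)z_i=0$, which implies
$\bigl|\zeta\sum_jr_j^2/(\lambda_i-\theta_j)\bigr|\le\|z''\|$. Thus
$\zeta r_i^2/\Delta\le3\|z''\|/g$, and
\[
\|z'\|^2\le\frac{\zeta^2r_i^2}{\Delta^2}+\frac{4\zeta^2}{g^2}
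\le\frac6{g^2}\,\frac\zeta\Delta\,\|z''\| .
\]
Since now $\|z'\|^2\ge1/2$, we get $\Delta/\zeta\le6\sqrt2\,g^{-2}\epsilon_i$.

\emph{Step 3: a good vector in $\K_{5l+1}(v^+)$.}
Put $\xi=\min\{\theta_l-\sigma_l,\lambda_{i+1}\}$, which exceeds
$\theta_{l+1}$. Define
\[
\phi(t)=(t-\xi)^{4l}\prod_{a\le l}(t-\theta_a),\qquad
u=\frac{\phi(H)\psi(H)v}{\|\chi(H)v\|}\in\K_{5l+1}(v^+).
\]
Let $\Pi$ be the polynomial part of $\phi\psi/\chi$. Partial fractions and
\eqref{poly} give
\[
u=\Pi(H)v_{k+1}
+\sum_{j>l}\frac{\phi(\theta_j)\psi(\theta_j)}{\chi'(\theta_j)\,r_j}\,y_j .
\]
On the circle $|t-1/2|=3/2$ we have $|\phi|\le2^{5l}$, and $|\psi/\chi|\le1$ by
\eqref{det}. Cauchy's formula gives $|\Pi|\le\frac32\,2^{5l}$ on $[0,1]$. By
Lemma~\ref{lem:est}(b), the sum has norm at most $(8/g)^l$. Hence
$\|u\|\le2g^{-5l}$.

On the other hand, $\lambda_i-\mu_j\ge\lambda_i-\theta_j>0$ for $l<j\le p$.
With Step 1 this gives
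\[
z_i^\T u=\zeta(\lambda_i-\xi)^{4l}\,
\frac{\prod_{j\le p}(\lambda_i-\mu_j)}{\prod_{l<j\le k}(\lambda_i-\theta_j)}
\ge\zeta g^{4l}(\lambda_i-\mu_1)^l\ge\zeta g^{14l}.
\]
If $\Delta>g/2$, put $u'=u$. Otherwise let $u'$ be obtained from $u$ by
omitting the factor $t-\theta_i$ from $\phi$. In the latter case, $\theta_i$ is
at distance at least $g/2$ from every eigenvalue other than $\lambda_i$. In
both cases, by Step 2,
\[
\tan\angle(z_i,u')\le\frac{2\Delta}g\,\frac{\|u\|}{z_i^\T u}
\le36\,g^{-19l-3}\epsilon_i .
\]

\emph{Step 4: the remaining steps.}
Let $C_{p-5l}$ be the Chebyshev polynomial of degree $p-5l$. The vector
\[
C_{p-5l}(2H/\lambda_{i+1}-1)\prod_{a<i}(H-\lambda_a)\,u'
\]
belongs to $\K_k(v^+)$, because $(p-5l)+(i-1)+5l\le k-1$. Moreover
$C_{p-5l}(1+2g)\ge\frac12\exp((p-5l)\sqrt g)$. Using $g\le1/2$, we obtain
\[
\epsilon_i^+\le72\,g^{-20l-2}\exp(-(p-5l)\sqrt g)\,\epsilon_i
\le g^{-35l}\exp(-p\sqrt g)\,\epsilon_i .
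\]
The hypothesis on $p$ gives \eqref{rate} and completes the induction. Finally,
$\theta_i\to\lambda_i$ and $\sigma_i\le r_i\to0$, so $\hat y_i\to z_i$ up to
sign.
\end{proof}

\section{Convergence of IRRJBD to wrong GSVD components}\label{sec:5}

The failures have a common cause. An accurate Ritz value can have a residual
larger than its distance to a neighboring Ritz value that has already
converged. Residual minimization then returns the eigenvector of the neighbor.
The wanted direction is left in the orthogonal complement, so it supplies a
shift and is damped. We show that this can continue forever.

Ritz data and refined vectors transform in the obvious way under increasing
affine maps of $H$. We therefore describe spectra on a convenient scale and map
them into $(0,1)$ afterwards; $\omega$ denotes the weight after this map. Any
spectrum $\Lambda$ in $(0,1)$ is realized by the diagonal pair
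$A=\Lambda^{1/2}$, $L=(I-\Lambda)^{1/2}$.

\subsection{The restart map near an invariant subspace}

The Ritz data depend only on the spectral measure
$m=\sum_i(z_i^\T v)^2\delta_{\lambda_i}$, taken up to a positive factor, and
$\chi$ is its monic orthogonal polynomial of degree $k$. Split the spectrum
into $\nu_1,\dots,\nu_d$, where $d\le l$, and a remaining set $\Sigma$. Put
$\varphi(t)=\prod_a(t-\nu_a)$, and scale $m$ so that
\[
m=\sum_{a=1}^d\eta_a^{-1}\delta_{\nu_a}+\varphi^{-2}\,\tilde m,
\]
with $\tilde m$ a probability measure on $\Sigma$. In these coordinates,
\eqref{restart} becomes
\begin{equation}\label{map}
\tilde m^+=\frac{\psi^2\tilde m}\tau,\qquad
\eta_a^+=\frac{\tau\,\eta_a}{\psi(\nu_a)^2},\qquad
\tau=\int\psi^2\,d\tilde m .
\end{equation}

Consider a boundary point $(\eta,\tilde m)=(0,\tilde m)$. Assume that
$\tilde m$ has more than $k-d$ support points, and that its Ritz values of
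order $k-d$ differ from the $\nu_a$. To this point we assign the Ritz data of
$\tilde m$ together with the pairs $(\nu_a,0)$, labeled so that
$\theta_1>\dots>\theta_k$.

\begin{definition}\label{def:reg}
Such a point is \emph{regular} if one of the following holds.
\begin{enumerate}
\item[(i)] The $\nu_a$ are $\theta_1,\dots,\theta_l$.
\item[(ii)] For some $i\le l$, the set of the $\nu_a$ is
$\{\theta_1,\dots,\theta_l,\theta_{i+1}\}\setminus\{\theta_i\}$. The number
$\Delta=\theta_i-\theta_{i+1}$ is smaller than the distance from $\theta_i$ to
every other $\nu_a$, and smaller than the minimal residual at $\theta_i$ over
the Krylov subspace of dimension $k-d$ belonging to $\tilde m$.
\end{enumerate}
\end{definition}

In (ii), $d=l$ if $i=l$, and $d=l-1$ otherwise. By \eqref{secular}, the
conditions on $\Delta$ hold if $\theta_{i+1}$ is the unique nearest neighbor of
$\theta_i$ and
\begin{equation}\label{lock}
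\frac{r_i^2}{\Delta^2}>1+\sum_{j\ne i,i+1}
\frac{r_j^2}{(\theta_j-\theta_i)^2-\Delta^2}.
\end{equation}

\begin{lemma}\label{lem:boundary}
Near a regular point, $\theta_j$, $r_j^2$ and $\psi$ extend to analytic
functions of $(\eta,\tilde m)$ and of the eigenvalues. As the point is
approached, each $\hat y_a$ tends, up to sign, to the eigenvector of $H$ for
the limiting value of $\theta_a$, except that in case (ii) $\hat y_i$ tends to
the eigenvector for $\theta_{i+1}$. If $d=l$, then $\psi$ at the point is the
monic orthogonal polynomial of degree $p$ of $\tilde m$.
\end{lemma}

\begin{proof}
Let $\chi_j$ be the monic orthogonal polynomial of $m$ of degree
$j\in\{k-1,k\}$. Testing orthogonality against $\varphi/(t-\nu_a)$ and against
$\varphi t^b$, $0\le b<j-d$, gives
\[
\chi_j(\nu_a)\varphi'(\nu_a)
+\eta_a\int\frac{\chi_j}{(t-\nu_a)\varphi}\,d\tilde m=0,\qquad
\int\frac{\chi_j\,t^b}\varphi\,d\tilde m=0 .
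\]
At $\eta=0$ this linear system is nonsingular. Its solution is $\varphi$ times
the orthogonal polynomial of $\tilde m$ of degree $j-d$. Thus $\chi_j$ and
$\int\chi_j^2\,dm=\int\chi_jt^{j-d}\varphi^{-1}\,d\tilde m$ are analytic, and
the latter is positive. So the $\theta_j$ and
\[
r_j^2=\frac{\int\chi_k^2\,dm}{\int\chi_{k-1}^2\,dm}\,
\frac{\chi_{k-1}(\theta_j)}{\chi_k'(\theta_j)}
\]
are analytic, and at $\eta=0$ they take the assigned values.

Now regard $(\Theta,r)$ as independent variables, allowing either sign for each
$r_j$. At the regular point, the smallest eigenvalue of each of the $l$
matrices \eqref{refined} is simple. Its eigenvector is $e_a$ for the index $a$,
except that it is $e_{i+1}$ for the index $i$ in case (ii). A Ritz vector with
$r_j\to0$ tends to an eigenvector of $H$, so the limits of the $\hat y_a$ are
as stated.

If $d=l$, these $l$ coordinate vectors are distinct. Then $\W$ is analytic, and
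at the point it is the coordinate subspace belonging to the $\nu_a$.
Lemma~\ref{lem:shift} identifies $\psi$ there.

If $d=l-1$, then $r_j>0$ for all $j>l$. The refined vectors span the range of
\begin{equation}\label{graph}
\binom{I}{\diag(r_{l+1},\dots,r_k)^{-1}\,M_2M_1^{-1}\,\diag(r_1,\dots,r_l)} .
\end{equation}
In each column of $M$, exactly one denominator vanishes at the point, and that
entry is determined by the column sum $-1$. Hence $M$ extends analytically. The
properties of $M_1$ in Lemma~\ref{lem:M} persist by continuity, so $\W$ is
again analytic.

In both cases, changing the sign of $r_j$ reflects $\W$ in the $j$th coordinate
and leaves $\psi$ unchanged. Therefore $\psi$ is analytic in the $\theta_j$ and
$r_j^2$.
\end{proof}

We also record a consequence. Let $\lambda\in\Sigma$ have eigenvector $z$. By
\eqref{poly},
\begin{equation}\label{dev}
\sin^2\angle(z,\K_k(v))\ge(z^\T v_{k+1})^2
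=\frac{\chi(\lambda)^2\,\tilde m(\lambda)}{\varphi(\lambda)^2\int\chi^2\,dm}.
\end{equation}
This is bounded away from zero near any regular point at which
$\tilde m(\lambda)>0$ and $\lambda$ is not a Ritz value.

\subsection{Failure on an open set of inputs}

\begin{theorem}\label{thm:open}
Let $l_0=l\ge1$, $p\ge1$ and $n>l+p$. There is a nonempty open set of inputs
$(A,L,u_1)$, with $A,L\in\mathbb R^{n\times n}$, on which the following holds.
The starting vector has no zero eigencomponent, no cycle breaks down, and the
refined Ritz approximations converge to the GSVD components numbered
$1,\dots,l-1,l+1$. The deviation $\epsilon_l$ stays bounded away from zero. The
set contains a pair with gap $1/(10p^2+l+1)$.
\end{theorem}

\begin{proof}
First let $n=l+p+1$. Take
\[
\Sigma=\{0,-1,-4,\dots,-p^2\},\qquad \nu_a=(l-a)/10\quad(a<l),\qquad\nu_l=-1/10 .
\]
Mapping $[-p^2-1/10,\ l/10]$ onto $[0,1]$ gives the stated gap. The $l$th
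eigenvalue corresponds to $0$. Put $\Omega(t)=\prod_{\lambda\in\Sigma}(t-\lambda)$.
Then
\begin{equation}\label{fact}
|\Omega'(0)|=(p!)^2,\qquad
|\Omega'(-j^2)|=\tfrac12(p-j)!\,(p+j)!\ge\tfrac12(p!)^2\quad(1\le j\le p).
\end{equation}

We recall the two-cycle of Forsythe \cite{For}. Let $\tilde\chi$ be the
orthogonal polynomial of degree $p$ of a positive measure $\tilde m$ on
$\Sigma$. Then $\tilde\chi\tilde m$ annihilates all polynomials of degree less
than $p$, so $\tilde\chi(\lambda)\tilde m(\lambda)\propto1/\Omega'(\lambda)$.
The probability measure $\tilde m'\propto\tilde\chi^2\tilde m$ thus satisfies
\begin{equation}\label{inv}
\tilde m'(\lambda)\propto\frac1{\tilde m(\lambda)\Omega'(\lambda)^2},\qquad
\frac{\tilde\chi(t)}{\Omega(t)}\propto
\sum_{\lambda\in\Sigma}\frac{\tilde m'(\lambda)}{t-\lambda}.
\end{equation}
In particular, $\tilde m\mapsto\tilde m'$ is an involution, and the product $P$
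of the orthogonal polynomials of $\tilde m$ and $\tilde m'$ is constant on
$\Sigma$. All this holds for any set of $p+1$ points.

Choose $\tilde m'\propto(0.02,1,\dots,1)$, where the first mass is at $0$. By
\eqref{inv}, the largest Ritz value $-\varepsilon$ of $\tilde m$ satisfies
$0.02/\varepsilon=\sum_{j=1}^p(j^2-\varepsilon)^{-1}>1$, so
$\varepsilon<0.02$. By \eqref{fact}, $\tilde m(-j^2)\le0.08\,\tilde m(0)$. The
largest Ritz value $-\varepsilon'$ of $\tilde m'$ therefore satisfies
$1/\varepsilon'\le0.08(\pi^2/6)/(1-\varepsilon')$, so $\varepsilon'>0.88$.
Thus $(0,\tilde m')$ is regular of type (i).

We claim that $(0,\tilde m)$ is regular of type (ii), with $i=l$ and
$\Delta=0.1-\varepsilon$. Let $f\ne0$ lie in the Krylov subspace of dimension
$p$ belonging to $\tilde m$, and let $f_j$ be its eigencomponent for $-j^2$.
This subspace is orthogonal to a vector whose squared components are given by
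$\tilde m'$. With $E=\sum_{j\ge1}(j^2-0.1)^2f_j^2$, we get
\[
0.02f_0^2\le\Bigl(\sum_{j\ge1}|f_j|\Bigr)^2
\le E\sum_{j\ge1}(j^2-0.1)^{-2}\le1.34E .
\]
Hence $\|(H+\varepsilon)f\|^2-\Delta^2\|f\|^2\ge E-0.01f_0^2>0$, which proves
the claim.

The $(j+1)$st Ritz value of either measure lies below $-j^2$. Consequently,
\[
\Bigl|\frac{P(\nu_l)}{P(0)}\Bigr|
\ge\frac{0.1-\varepsilon}\varepsilon\Bigl(1-\frac{0.1}{0.88}\Bigr)
\prod_{j\ge1}\Bigl(1-\frac{0.1}{j^2}\Bigr)^2>2 .
\]
For $a<l$ we have $|P(\nu_a)|>|P(0)|$, since all zeros of $P$ are negative. If
$n>l+p+1$, add to $\Sigma$ further points $\lambda$ near $-\varepsilon'$ with
$0<|P(\lambda)|<|P(0)|$, and give them mass zero in $\tilde m$.

Let $\bar\eta$ collect the $\eta_a$ and the masses of the added points.
Consider two successive restarts near $(0,\tilde m)$. By
Lemma~\ref{lem:boundary} and \eqref{inv}, they define an analytic map that is
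the identity on $\bar\eta=0$. By \eqref{map}, it multiplies $\eta_a$ by a
factor close to $P(0)^2/P(\nu_a)^2<1$, and each added mass by a factor close to
$P(\lambda)^2/P(0)^2<1$. It moves the other coordinates by $O(\|\bar\eta\|)$.
Summing a geometric series shows that every orbit that starts sufficiently
close stays close, with $\bar\eta\to0$. These estimates are uniform under small
changes of the eigenvalues. Simple eigenvalues and their masses depend
continuously on $(A,L,u_1)$, so we obtain an open set. No shift equals an
eigenvalue along these orbits, and hence there is no breakdown.
Lemma~\ref{lem:boundary} and \eqref{dev} give the conclusions.
\end{proof}

\begin{remark}
For $l=p=1$ the construction gives, up to a common factor,
\[
A=\diag(\sqrt{11},\sqrt{10},1),\qquad L=\diag(1,\sqrt2,\sqrt{11}).
\]
From an open set of starting vectors, IRRJBD converges to the generalized
singular value $\sqrt5$ instead of $\sqrt{11}$.
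\end{remark}

\subsection{Sharpness of the threshold, with any number of extra vectors}

\begin{theorem}\label{thm:sharp}
Let $1\le l_0\le l$. There is $g_0=g_0(l)>0$ such that, whenever
\[
0<g\le g_0,\qquad3\le p\le\tfrac1{70}\,g^{-1/2}\ln(1/g),
\]
there are a pair with simple generalized singular values and gap at least $g$,
and a starting vector with no zero eigencomponent, with the following
properties. No cycle breaks down, and no shift equals an eigenvalue. All $l$
refined Ritz approximations converge to GSVD components. None converges to
component number $l_0$, and $\epsilon_{l_0}$ stays bounded away from zero.
\end{theorem}

We construct a fixed point of \eqref{map} with $\eta=0$. The next lemma lets us
prescribe its Ritz values; compare \cite{Sco}.

\begin{lemma}\label{lem:prescribe}
Let $\Omega(t)=\prod_{\lambda\in\Sigma}(t-\lambda)$. Let $\tilde\chi$ and $S$
be monic, and suppose that $\tilde\chi S$ has degree $|\Sigma|-1$ and one zero
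strictly between any two neighboring points of $\Sigma$. Then the masses
$S(\lambda)/(\tilde\chi(\lambda)\Omega'(\lambda))$ are positive, and
$\tilde\chi$ is an orthogonal polynomial of this measure. The squared residual
for a zero $\theta$ of $\tilde\chi$ is minus the residue of
$\Omega/(\tilde\chi S)$ at $\theta$.
\end{lemma}

\begin{proof}
By interlacing, $Y=\tilde\chi S/\Omega$ has positive residues, and they sum to
$1$. So the masses are positive and $\tilde\chi$ has norm $1$. For
$b<\deg\tilde\chi$ we have
$\sum_\lambda\lambda^bS(\lambda)/\Omega'(\lambda)=0$, because
$\deg(t^bS)\le|\Sigma|-2$. This is orthogonality. The squared norm of
$\tilde\chi/(t-\theta)$ is $-Y'(\theta)$. By \eqref{poly}, the squared residual
is $-1/Y'(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Define a large number $D$ by
\[
G=\Bigl(\frac{\ln D}{8\pi}\Bigr)^2,\qquad\frac G{3D}=g .
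\]
For small $g$ we have $D\ge1/g$. Since $8\pi\sqrt6<70$, it follows that
$p\le\sqrt{D/2}$. All asymptotic statements refer to $D\to\infty$ and are
uniform in $p$ and in the parameters introduced below. We first treat $l_0<l$.

\emph{Step 1: the spectrum.}
Let $N=p-3$ and $\mathcal B=\{-1,-4,\dots,-N^2\}\cup\{-D\}$. The intended
shifts are the $p$ zeros of
\[
\psi_*(t)=t\,(t-G)(t+D)\prod_{j=1}^N(1+t/j^2),
\]
which form the set $\mathcal Z=\mathcal B\cup\{0,G\}$. Their mutual distances
are at least $1$, and
\begin{equation}\label{sum}
\sum_{\mu'\in\mathcal Z\setminus\{\mu\}}|\mu-\mu'|^{-1}=O(1),\qquad\mu\in\mathcal Z .
\end{equation}
Euler's product for $\sinh$ gives
$\prod_j(1+G/j^2)\le\exp(\pi\sqrt G)=D^{1/8}$. Using this, $N^2\le D/2$, and
\eqref{fact} with $N$ in place of $p$, we obtain
\[
GD=|\psi_*'(0)|\le|\psi_*'(G)|\le2GD^{9/8},\qquad
|\psi_*'(\mu)|\ge D/4\quad(\mu\in\mathcal Z).
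\]
Put $h=D^{-7/8}|\psi_*'(G)|$ and $b_\mu=h/|\psi_*'(\mu)|$. Then
\begin{equation}\label{bands}
D^{-7/8}=b_G\le b_0,\qquad\max_\mu b_\mu\le8GD^{-3/4}.
\end{equation}
By \eqref{sum}, $\psi_*(t)=(1+o(1))\psi_*'(\mu)(t-\mu)$ for
$|t-\mu|\le2b_\mu$. So $|\psi_*|=h$ has the $2p$ solutions
$\lambda_\mu^\pm=\mu\pm(1+o(1))b_\mu$. Let $\Sigma$ consist of all of them
except $\lambda_G^-$.

Put $\delta=D^{-5/8}$ and $d=l-1$. For the $\nu_a$, take the $l_0-1$ numbers
$3G,4G,\dots,(l_0+1)G$, and $l-l_0$ distinct numbers in $[\delta,2\delta]$. Let
$\nu$ be the largest of the latter. Then $\lambda_G^+$ and $\nu$ are the
eigenvalues numbered $l_0$ and $l_0+1$. Since $b_0=o(\delta)$ and $\psi_*$
increases beyond $G$,
\begin{equation}\label{contract}
|\psi_*(\nu_a)|>h\qquad\text{for all }a .
\end{equation}
Map $[-D-1,(l_0+1)G]$ onto $[1/4,3/4]$. For large $D$ the gap is then at least
$G/(3D)=g$, and $3/16\le\omega\le1/4$ on this interval.

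\emph{Step 2: a family of boundary points.}
For $\alpha=(\alpha_\mu)\in[-1/2,1/2]^{\mathcal Z}$, let $\tilde\chi$ have the
$p+1$ zeros
\[
\tilde\theta_\mu=\mu+\alpha_\mu b_\mu\quad(\mu\ne0),\qquad
\tilde\theta_\pm=\lambda_0^\pm-(1\mp\alpha_0)D^{-2}.
\]
Let $S$ be the monic polynomial whose zeros are the $N$ zeros of
\[
F(t)=\frac1{t+D}+\frac1D\sum_{j=1}^N\frac1{t+j^2}.
\]
There is one such zero between any two neighboring points of $\mathcal B$. For
$\mu\in\mathcal B$ and $|t-\mu|\le2b_\mu$, the function $(t-\mu)F(t)$ is
$1+o(1)$ times the residue of $F$ at $\mu$. So these zeros avoid the intervals
$[\lambda_\mu^-,\lambda_\mu^+]$, and the zeros of $\tilde\chi S$ interlace
$\Sigma$. Lemma~\ref{lem:prescribe} provides, after normalization, a measure
$\tilde m_\alpha$ with the Ritz values $\tilde\theta$. We have
\[
\frac\Omega{\tilde\chi S}=\frac{1+N/D}{F(t)}\cdot
\frac{t-\lambda_G^+}{t-\tilde\theta_G}\cdot
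\frac{(t-\lambda_0^+)(t-\lambda_0^-)}{(t-\tilde\theta_+)(t-\tilde\theta_-)}
\prod_{\mu\in\mathcal B}
\frac{(t-\lambda_\mu^+)(t-\lambda_\mu^-)}{(t-\tilde\theta_\mu)(t-\mu)} .
\]
Near one point of $\mathcal Z$, the factors belonging to the other points have
product $1+o(1)$, by \eqref{sum} and \eqref{bands}. Also $F\asymp1/D$ on
$[-1/2,G+1]$. Taking residues gives
\begin{equation}\label{res}
\tilde r_G^2\asymp D^{1/8},\qquad
\tilde r_\pm^2=(1+o(1))\frac{1\mp\alpha_0}{D^2F(0)}\asymp\frac1D,\qquad
\tilde r_\mu^2=O(Db_\mu^2)=o(1)\quad(\mu\in\mathcal B).
\end{equation}

The nearest neighbor of $\tilde\theta_G$ is $\nu$, and
$\Delta=\tilde\theta_G-\nu=G+o(1)$. The left-hand side of \eqref{lock} has
order $D^{1/8}/G^2$ and tends to infinity. On the right-hand side, the
denominators have order $\delta G$ for $\tilde\theta_\pm$ and are at least
$\mu^2/2$ for $\mu\in\mathcal B$, so that side is $1+o(1)$. Hence
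$(0,\tilde m_\alpha)$ is regular of type (ii) with $i=l_0$.

\emph{Step 3: the refined subspace.}
At this point, column $a\ne l_0$ of \eqref{graph} is $e_a$. To find column
$l_0$, consider the nonnegative vector $-M_1^{-1}e_{l_0}$. For
$a\notin\{l_0,l_0+1\}$, row $a$ of $M_1$ has only a diagonal entry. So this
vector has at most two nonzero entries, $\gamma$ and $\gamma'$, in positions
$l_0$ and $l_0+1$. Label the coordinates that belong to $\tilde m_\alpha$ in
the same way as its Ritz values, and let $j$ range over
$\{+,-\}\cup\mathcal B$. Column $l_0$ is then proportional to
\begin{equation}\label{col}
\frac{e_G}{\tilde r_G}-\sum_j\frac{P_j}{\tilde r_j}\,e_j,\qquad
P_j=\tilde r_j^2\Bigl(
\frac\gamma{(\nu-\tilde\theta_j)(2\tilde\theta_G-\nu-\tilde\theta_j)}
+\frac{\gamma'}{(\nu-\tilde\theta_j)^2}\Bigr).
\end{equation}
Row $l_0$ of $M_1$ and the column sums of $M$ give, respectively,
\[
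\gamma=\gamma'+\Delta^2/\tilde r_G^2,\qquad\gamma+\gamma'+\sum_jP_j=1 .
\]
From $P_+\le1$ we get $\gamma'=O(\delta^2D)=o(1)$, and then $\gamma=o(1)$. Thus
$P_\mu=O(\tilde r_\mu^2/\mu^2)$ for $\mu\in\mathcal B$, and $P_++P_-=1-o(1)$.
Since $b_0=o(\delta)$, we also have
$P_+/P_-=(1+o(1))\tilde r_+^2/\tilde r_-^2$.

Multiply \eqref{col} by $\omega(\Theta)^{1/2}$, and scale the resulting vector
$w$ so that $w(+)^2+w(-)^2=1$. By \eqref{res},
\[
w(\pm)^2=\frac{1\mp\alpha_0}2+o(1),\qquad w(G)^2=O(D^{-9/8}),\qquad
w(\mu)^2=O(b_\mu^2/\mu^4)\quad(\mu\in\mathcal B).
\]
In particular,
\begin{equation}\label{small}
|\mu|\,w(\mu)^2=o(b_\mu)\quad(\mu\ne0),\qquad
\sum_{\mu\ne0}|\mu|\,w(\mu)^2=o(1).
\end{equation}

\emph{Step 4: the fixed point.}
By \eqref{det}, the shifts are the $p$ zeros of
\[
\frac{w(+)^2}{t-\tilde\theta_+}+\frac{w(-)^2}{t-\tilde\theta_-}
+\sum_{\mu\ne0}\frac{w(\mu)^2}{t-\tilde\theta_\mu}.
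\]
Between $\tilde\theta_-$ and $\tilde\theta_+$ the last sum is $o(1)$. So there
is a zero at
\[
w(-)^2\tilde\theta_++w(+)^2\tilde\theta_-+o(b_0)=(\alpha_0+o(1))b_0 .
\]
Next let $\mu\ne0$ and $|t-\mu|\le b_\mu$. The first two terms add up to
$(1+o(1))/\mu$. For $\mu'\notin\{0,\mu\}$ we have
$|\mu|/|\mu-\mu'|\le2|\mu'|$, so by \eqref{small} the terms with these indices
add up to $o(1/|\mu|)$. Hence there is a zero at
$\tilde\theta_\mu-(1+o(1))\mu w(\mu)^2=\tilde\theta_\mu+o(b_\mu)$.

The shifts are therefore $\hat\mu(\alpha)=\mu+(\alpha_\mu+o(1))b_\mu$,
$\mu\in\mathcal Z$, and they are continuous in $\alpha$. For large $D$, the map
$\alpha\mapsto\bigl(\alpha_\mu-(\hat\mu(\alpha)-\mu)/b_\mu\bigr)_\mu$ sends the
cube into itself. Brouwer's theorem gives an $\alpha$ with
$\hat\mu(\alpha)=\mu$ for all $\mu$. Then $\psi$ is a multiple of $\psi_*$, and
$|\psi|$ is constant on $\Sigma$. So $(0,\tilde m_\alpha)$ is a fixed point of
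\eqref{map}.

\emph{Step 5: the case $l_0=l$.}
Omit the factor $t$ from $\psi_*$, and omit $\lambda_0^\pm$ and
$\tilde\theta_\pm$. Take $N=p-2$, $\alpha=0$ and $d=l$, and let the $\nu_a$ be
$3G,\dots,(l+1)G$ and $\nu=\delta$. The estimates for the remaining quantities
in Steps 1 and 2 are unchanged. Inequality \eqref{contract} holds at $\delta$,
since $|\psi_*(\delta)|=(1+o(1))GD$ and $h\le2D^{1/4}$. We obtain a regular
point of type (ii) with $i=l$. By Lemma~\ref{lem:boundary}, $\psi=\tilde\chi$
there. This is a multiple of $\psi_*$, so the point is again fixed.

\emph{Step 6: an orbit with no zero component.}
We use the stable manifold theorem in the following form
\cite[Theorem~5.1]{HPS}. Let a smooth map, not necessarily invertible, have a
fixed point. Let $E^s$ be the spectral subspace of its derivative for the
eigenvalues of modulus less than $1$. Then there is a local $C^1$ manifold
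through the point, tangent to $E^s$, whose orbits stay in a prescribed
neighborhood and converge to the point.

At our fixed point, the derivative of \eqref{map} is block triangular. Its
$\eta$-block is $\diag(h^2/\psi_*(\nu_a)^2)$, whose entries are less than $1$
by \eqref{contract}. Thus $E^s$ projects onto the whole space of the
coordinates $\eta$. The manifold therefore contains points, arbitrarily near
the fixed point, with every $\eta_a>0$. Such a point is the spectral measure of
a starting vector with no zero eigencomponent. Along its orbit the shifts stay
near $\mathcal Z$, so no mass vanishes and no cycle breaks down.
Lemma~\ref{lem:boundary} and \eqref{dev}, with $\lambda=\lambda_G^+$, complete
the proof.
\end{proof}

\begin{remark}
The iteration depends on $l$ and $p$ only. The example for $l_0=1$ therefore
misses the largest component however many components are requested. If at least
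two are requested, it returns the second largest twice. This does not
contradict the convergence theorems for refined vectors in \cite{FJ2,JS}: the
restarts prevent their hypothesis $\epsilon_1\to0$ from holding.
\end{remark}

A random starting vector, which is the default in \cite{FJ2}, does not rule out
these failures.

\begin{corollary}\label{cor:random}
Take an example from Theorem~\ref{thm:open} or Theorem~\ref{thm:sharp}, a
sufficiently small $tol>0$, and $\beta<1$. By changing only the multiplicities
of the generalized singular values, one obtains a pair with the following
property. For a standard Gaussian $u_1$ and no limit on the number of restarts,
with probability at least $\beta$, IRRJBD passes the test \eqref{stop} and
returns no value $\hat c_i^2$ within $g/2$ of $\lambda_{l_0}$.
\end{corollary}

\begin{proof}
Let $m$ be the starting measure of the example. Along its orbit,
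$\sin\angle(z_{l_0},\K_k(v))>\epsilon_*$ for some $\epsilon_*>0$, and
\eqref{stop} holds strictly after finitely many cycles. Both facts persist, up
to that cycle, for all measures near $m$. A vector that passes the test with
Rayleigh quotient within $g/2$ of $\lambda_{l_0}$ makes an angle with $z_{l_0}$
whose sine is at most $2\,tol/g$. So no such vector is returned if
$tol<g\epsilon_*/2$.

Now repeat $\lambda_j$ in the diagonal pair
$n_j=\lceil Km(\lambda_j)/\lambda_j\rceil$ times. The mass of $Q_A^\T u_1$ at
$\lambda_j$ is $\lambda_j$ times a chi-squared variable with $n_j$ degrees of
freedom. As $K\to\infty$, the normalized measure tends to $m$ in probability.
\end{proof}

\section{A safeguarded IRRJBD algorithm}\label{sec:6}

The trace of the compression of $H$ to $\K_l(v)$ is $\|B_l\|_F^2$. A restart
with exact shifts increases it by
\[
\Gamma=\theta_1+\dots+\theta_l-\|B_l\|_F^2\ge0 .
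\]
We impose a sufficient increase condition of the kind used in line searches.
First apply the refined shifts to the small matrix $B_k$ only, obtaining
$B_l^+$. Accept them if
\begin{equation}\label{safe}
\mu_1\le\theta_l\qquad\text{and}\qquad\|B_l^+\|_F^2\ge\|B_l\|_F^2+\Gamma/2 .
\end{equation}
Otherwise restart with the exact shifts, which always satisfy \eqref{safe}. The
test needs no products with $A$ or $L$ and no least squares solves. The first
part of the proof below follows the monotonicity argument for exact shifts in
\cite{Ais,Sor}.

\begin{theorem}\label{thm:safe}
Let $l,p\ge1$ and $\lambda_1<1$. Suppose that the first $v$ has nonzero
components along $z_1,\dots,z_l$, and that no cycle breaks down. Then the $l$
refined Ritz approximations of the safeguarded algorithm converge to the $l$
largest GSVD components, and the refined shifts are rejected only finitely many
times.
\end{theorem}

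\begin{proof}
The trace is bounded, so \eqref{safe} gives $\Gamma\to0$. Let $J$ be the
tridiagonal compression of $H$ to $\K_{l+1}(v)$, and let $\vartheta$ be its
smallest eigenvalue. The matrix $J-\vartheta$ is positive semidefinite with
diagonal entries at most $1$. Together with interlacing, this gives
\[
\Gamma\ge J_{l+1,l+1}-\vartheta\ge J_{l+1,l}^2 .
\]
Hence every limit point of the subspaces $\K_l(v)$ is invariant. There are only
finitely many invariant subspaces, and each is determined by its eigenvalues.
The $i$th Ritz values of $\K_l(v)$ and $\K_l(v^+)$ both lie in
$[\theta_i-\Gamma,\theta_i]$. Thus $\K_l(v)$ converges to a single invariant
subspace, with eigenvalues $\nu_1>\dots>\nu_l$, and $\theta_i\to\nu_i$.

Suppose that some $\lambda_i$, $i\le l$, is not among them. Then
$\lambda_i>\nu_l$. All shifts are at most $\theta_l<\lambda_l$, so the mass
$m(\lambda_i)$ never vanishes. Eventually $\theta_l<(\lambda_i+\nu_l)/2$, and
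then $|\psi(\lambda_i)|\ge|\psi(\nu_l)|$. So $m(\lambda_i)/m(\nu_l)$ is
eventually nondecreasing. But the vector $\prod_{a<l}(H-\nu_a)v$ lies in
$\K_l(v)$ and is orthogonal to the eigenvectors for $\nu_1,\dots,\nu_{l-1}$.
Its direction must tend to the eigenvector for $\nu_l$, which forces this ratio
to zero. This contradiction shows that $\theta_i\to\lambda_i$ for all $i\le l$.
It follows that $\rho=(r_1^2+\dots+r_l^2)^{1/2}\to0$, and the refined vectors
converge.

It remains to show that the refined shifts eventually satisfy \eqref{safe}.
Lemma~\ref{lem:est}(a) gives $\mu_1\le\lambda_{l+1}+o(1)<\theta_l$. The
subspace that the refined shifts would retain is spanned by the vectors
\[
\psi(H)\prod_{a\le l,\ a\ne i}(H-\theta_a)\,v\big/\|\chi(H)v\|,\qquad i\le l .
\]
Expand the $i$th of them by \eqref{poly}. Its coefficient on $y_i$ has modulus
at least a positive constant times $1/r_i$. Its coefficients on the other
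$y_a$, $a\le l$, are zero. Its coefficients on $y_j$, $j>l$, are $O(\rho^2)$,
by Lemma~\ref{lem:est}(b) with $\xi=(\lambda_l+\lambda_{l+1})/2$. So this
subspace makes an angle $O(\rho^3)$ with $\spn(y_1,\dots,y_l)$, and
\[
\|B_l^+\|_F^2\ge\|B_l\|_F^2+\Gamma-O(\rho^3).
\]
On the other hand, $v_k\perp\K_l(v)$ and $r_i\le|v_k^\T y_i|$, so
\[
\Gamma\ge(\theta_l-\theta_{l+1})\sum_{i\le l}\sin^2\angle(y_i,\K_l(v))
\ge(\theta_l-\theta_{l+1})\rho^2 .
\]
Since $\theta_l-\theta_{l+1}$ is eventually bounded below by a positive
constant, the second inequality in \eqref{safe} holds at all sufficiently late
restarts.
\end{proof}

The convergence part of this proof covers the algorithm that always uses exact
shifts. If that algorithm breaks down, its Krylov subspace is invariant and
contains $z_1,\dots,z_l$, because their components never vanish. Exact shifts
therefore find the wanted components in every example of Section~\ref{sec:5}.

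\section{Conclusion}\label{sec:7}

For a fixed number of retained vectors, the number of refined shifts that
guarantees global convergence of IRRJBD has exact order $g^{-1/2}\ln(1/g)$.
With fewer shifts, the algorithm can drive all its residuals to zero and still
omit the largest GSVD component. Refined shifts are therefore not uniformly
better than exact shifts. The test \eqref{safe} restores the guarantee that
exact shifts have, and it eventually leaves the refined shifts in place.

These are worst-case results in exact arithmetic. We have made no numerical
experiments, and the results do not contradict the speedups observed in
\cite{FJ2}. The constants are not optimized, the number $g_0$ supplied by the
proof of Theorem~\ref{thm:sharp} is very small, and we do not know whether the
factor $l$ in Theorem~\ref{thm:conv} is needed. When $l>l_0$, we have proved
convergence to a wrong limit for particular starting vectors, and wrong
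termination on an open set for each sufficiently small fixed tolerance. Whether
extra vectors give asymptotic convergence from almost every starting vector
remains open.

\end{document}
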